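\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib,amsmath,amsthm,amssymb,mathrsfs,enumerate,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\M}{\mathscr{P}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\Net}{\mathscr{N}}
\newcommand{\pv}{\mathsf{p}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\ta}{\theta}
\DeclareMathOperator{\TV}{TV}

\title{Nearly Optimal Differentially Private Inference\\ from a Single Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

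\begin{document}
\maketitle

\begin{abstract}
For binomial data, Awan and Slavkovi\'c showed that one differentially private (DP) statistic yields optimal one-sided tests, $p$-values and confidence intervals. We prove an approximate counterpart for every i.i.d.\ model of finite doubling dimension $D$, measured in a divergence that governs private testing. For $\ep\le1$ and each sample size, we construct one $\ep$-DP release that gives valid $p$-values for all null hypotheses. If an $\ep$-DP test designed for a particular null and alternative has error probabilities $\al,\beta\le1/4$ with $N$ observations, then our release does as well with $(1+Ct^{1/20}+Ct)N$ observations. Here $t=D/\log(1/(\al\beta))$ and $C$ is universal. The factor tends to one, uniformly over hypotheses, as either error probability tends to zero. At $\al=\beta=1/4$ we show that a factor of order $D$ over two-point tests is necessary in every model.

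We also prove that every monotone likelihood ratio family of total variation diameter at most $1/4$ has $D\le10$, with no smoothness or tail conditions. Under $(\ep,\de)$-DP, an additional $O(\log(1/\de)/\ep)$ observations remove the restriction on the diameter, for error probabilities between $2\de/\ep$ and $1/8$.
\end{abstract}

\noindent{\bf Keywords}: Hypothesis Test, Confidence Set, Relative Efficiency, Monotone Likelihood Ratio, Metric Dimension, Exponential Mechanism

\tableofcontents

\section{Introduction}

Under Differential Privacy (DP) \citep{DMNS}, each use of a database spends part of a fixed budget. A curator would therefore like to publish one summary and let analysts choose their hypotheses and significance levels afterwards. For binary records, \citet{AS} showed that this loses nothing in one-sided problems. The sample sum plus Tulap noise gives the uniformly most powerful (UMP) private test for every null value and level, and hence optimal one-sided confidence intervals. They closed by asking what notion of sufficiency applies to private tests, and by noting that their exact theory may not extend beyond binary data.

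In this paper we ask how much a single release must lose in a general model. The benchmark is the best private test whose designer knows the null distribution, the alternative and both error probabilities, and spends the entire budget on that one decision. For $\ep\le1$, we show that one release matches all of these benchmarks, \emph{including the leading constant in the sample size}, once the logarithm of the inverse error probability is large compared with the dimension of the model. The bounds hold in finite samples with universal constants, so the hypotheses, the model and the budget may all vary with the sample size.

\medskip\noindent{\bfseries\large Related work}
\citet{GRS} found a universally optimal mechanism for a count, and \citet{BN} proved that none exists for histograms or non-binary sums. \citet{AV} extended the binomial UMP tests to $f$-DP and showed that a UMP unbiased test need not exist for two proportions.

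For two simple hypotheses, \citet{CKMSU} determined the private sample complexity up to a constant factor. Their test clamps the log-likelihood ratio, as does the robust test of \citet{Huber}. \citet{JGBFR} found the exact growth rate of private e-values for a given pair of distributions. For a finite list of distributions, \citet{BKSW} privately select a good candidate at a cost logarithmic in the length of the list.

Two works are closest to our question. \citet{MSU} ask when one private estimator attains all two-point bounds, and construct one, up to constant factors, for one-parameter exponential families under regularity conditions. \citet{CPA} give tests for simple and monotone likelihood ratio (MLR) hypotheses under Gaussian DP that are asymptotically as efficient as non-private tests, under density and tail assumptions.

\medskip\noindent{\bfseries\large Our contributions}
Our main result is Theorem \ref{thm:main}. It applies to any i.i.d.\ model of finite dimension $D$ in the sense of Definition \ref{def:dim}, for $\ep\le1$ and error probabilities $\al,\beta\le1/4$. One release serves every null hypothesis, including those with nuisance parameters. Its sample size is always within a factor $O(D)$ of the two-point benchmark, and within a factor $1+o(1)$ as $\log(1/(\al\beta))/D\to\infty$. Theorem \ref{thm:converse} shows that the factor $D$ is necessary at $\al=\beta=1/4$. Finite dimension is thus exactly the condition under which one release can match the two-point benchmarks for all composite nulls at bounded cost.

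Standard tools lose the leading constant. Composition divides the budget among the tests, and the exponential mechanism gives up half of it to normalization. Our proof has two main steps. In Section \ref{s:compress} we compress the evidence about all hypotheses at a given scale into a label whose length is linear in $D$. In Section \ref{s:release} we release the labels for all scales together, so that the error probabilities of the coarse labels decay at nearly the full rate $\ep$.

Section \ref{s:sets} gives the consequences for confidence sets. Section \ref{s:appl} bounds the dimension of several models. In particular, Theorem \ref{thm:mlr} shows that the dimension of an MLR family depends only on its range in total variation. Theorem \ref{thm:delta} removes this dependence under $(\ep,\de)$-DP, for error probabilities between $2\de/\ep$ and $1/8$. We discuss limitations in Section \ref{s:disc}. Every proof that is sketched or omitted in the main text is given in full in Section \ref{s:proofs}.

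\section{Hypothesis testing}

\subsection{Background and notation}

Records take values in a standard Borel space $\X$. A \emph{model} $\M$ is a set of distributions on $\X$, and the database $X=(X_1,\ldots,X_n)$ is an i.i.d.\ sample from one of them. We write $p,q,r$ for densities of $P,Q,R$, and $Pf=\int f\,dP$. For $x\in\X^n$ let $S_x(u)=\sum_iu(x_i)$. The point of a closed interval $W$ nearest to $y\in[-\infty,\infty]$ is $[y]_W$.

Throughout, $0<\ep\le1$. The letters $C$ and $c$ denote positive universal constants, whose values may change between occurrences. We let $\U$ be the set of measurable $u:\X\to\RR$ with $\sup u-\inf u\le\ep$. Note that $|u|\le\ep$ whenever $u\in\U$ and $Pe^u=1$.

\begin{defn}[Differential Privacy: \citealp{DMNS}]
Two databases are \emph{neighbors} if they differ in one record. A randomized release $Y$ is $(\ep,\de)$-DP if $\Pr(Y\in E\mid x)\le e^\ep\Pr(Y\in E\mid x')+\de$ for all events $E$ and neighbors $x,x'$. When $\de=0$ we say $\ep$-DP. A test $\phi:\X^n\to[0,1]$ is private if the decision that rejects with probability $\phi(x)$ is private.
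\end{defn}

For $P\ne Q$, let $n^*(P,Q;\al,\beta)$ be the least $N$ for which some $\ep$-DP test has $P^N\phi\le\al$ and $Q^N(1-\phi)\le\beta$. We abbreviate
\[L=\log\frac1{\al\beta}.\]

\begin{defn}[$p$-Values for a Model]
Functions $\pv_Y:\M\to[0,1]$, determined by a release $Y$, are \emph{$p$-values for $\M$} if $\Pr_P(\pv_Y(P)\le\al)\le\al$ for all $P\in\M$ and $\al\in[0,1]$. The \emph{induced level $\al$ test} of a null hypothesis $\M_0\subset\M$ rejects when $\sup_{P\in\M_0}\pv_Y(P)\le\al$.
\end{defn}

\subsection{Problem setup and main result}

We measure separation by
\[A(P,Q)=\int\min\left\{\frac{(p-q)^2}{p+q},\ \ep|p-q|\right\}.\]
At fixed error probabilities $n^*$ is of order $1/A$, so $A$ is one way of writing the quantity identified by \citet{CKMSU}. Let $B(P,\rho)=\{Q\in\M:A(P,Q)\le\rho\}$.

\begin{defn}[Dimension]\label{def:dim}
Let $D\ge1$. The model has \emph{dimension at most $D$} if, for every $P\in\M$ and $\rho>0$, the ball $B(P,2\rho)$ is covered by at most $e^D$ balls of radius $\rho$ with centers in $\M$.
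\end{defn}

This is the notion of dimension used by \citet{LeCam} and \citet{Birge}, with $A$ in place of the squared Hellinger distance.

\begin{thm}\label{thm:main}
There is a universal constant $C_*$ such that the following holds with $\Gamma(t)=1+C_*(t^{1/20}+t)$. Let $0<\ep\le1$ and $n\ge1$, and let $\M$ have dimension at most $D$. There is an $\ep$-DP release $Y$, taking finitely many values, and there are $p$-values $\pv_Y$ for $\M$, with this property. Whenever $P\ne Q$ in $\M$ and $\al,\beta\in(0,1/4]$ satisfy
\begin{equation}\label{eq:n}
n\ge\Gamma(D/L)\,n^*(P,Q;\al,\beta),
\end{equation}
every value of $Y$ has $\pv_Y(P)\le\al/4$ or $\pv_Y(Q)\le\beta/4$.
\end{thm}

The release does not depend on $P,Q,\al$ or $\beta$. The divisions by $4$ are slack that we use in Section \ref{s:delta}. Since the conclusion holds for every outcome, composite hypotheses require no union bound.

\begin{cor}\label{cor:tests}
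In the setting of Theorem \ref{thm:main}, let $\M_0\subset\M$, $Q\in\M\setminus\M_0$ and $\al,\beta\in(0,1/4]$. If $n\ge\Gamma(D/L)\sup_{P\in\M_0}n^*(P,Q;\al,\beta)$, then the induced level $\al$ test of $\M_0$ has power at least $1-\beta$ at $Q$. In particular, this holds if some $\ep$-DP level $\al$ test of $\M_0$ has that power with at most $n/\Gamma(D/L)$ observations.
\end{cor}
\begin{proof}
If the test fails to reject, then $\pv_Y(P)>\al$ for some $P\in\M_0$, and so $\pv_Y(Q)\le\beta$. This event has probability at most $\beta$ under $Q$.
\end{proof}

\subsection{Simple hypotheses}

We first collect facts about two distributions. Define
\[I(R\|P)=\sup_{u\in\U}\{Ru-\log Pe^u\}=\sup\{Ru:u\in\U,\ Pe^u=1\}.\]
This restricts the variational formula for the Kullback--Leibler divergence to statistics of sensitivity $\ep$, as in the e-values of \citet{JGBFR}. It is nonnegative and convex in $R$.

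\begin{lem}\label{lem:basic}
Let $P,Q,R$ be distributions and $A=A(P,Q)$.
\begin{enumerate}[1)]
\item If $|f|\le\ep$ and $0<t\le1/2$, then $|Qf-Pf|\le tPf^2+A/t$.
\item $A(P,R)\le4A(P,Q)+4A(Q,R)$. With $\tau=\TV(P,Q)$, we have $\tau\min(\tau,\ep)/4\le A\le2\ep$.
\item There is $h_{P,Q}=-h_{Q,P}\in\U$ with $Pe^{h_{P,Q}}\le e^{-A/16}$ and $Qe^{-h_{P,Q}}\le e^{-A/16}$.
\item $A/8\le I(Q\|P)\le3A$.
\item If $u\in\U$ and $0<\eta\le1/2$, then $\log Qe^{(1-\eta)u}\le(1-\eta)\log Pe^u+48A/\eta$.
\end{enumerate}
\end{lem}

Call $(a,b)$ \emph{attainable} for $(P,Q)$ if there are $u,v\in\U$, with $u$ a negative multiple of $v$, such that $Pe^u\le e^{-a}$ and $Qe^v\le e^{-b}$. By 3), the pair $(A/16,A/16)$ is attainable. The next lemma says that no private test does much better than an attainable pair.

\begin{lem}\label{lem:two}
Let $P\ne Q$ and $A=A(P,Q)$.
\begin{enumerate}[1)]
\item If $\phi$ is an $\ep$-DP test on $N$ records and $Q^N\phi\ge1/2$, then
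\[P^N\phi\ge Q^N\phi\cdot\exp\big(-3NA-\sqrt{18NA}\big).\]
\item Let $\al,\beta\in(0,1/4]$ and $N=n^*(P,Q;\al,\beta)$. Then $NA\ge c_0L$. Moreover, for each $\sigma\in(0,1]$ there is an attainable $(a,b)$ with $a\ge0$ and
\[Na\ge\log\tfrac1\al-C_0\sqrt L+\sigma^2NA,\qquad Nb\ge\log\tfrac1\beta-C_0\sqrt L-57\sigma NA.\]
Here $c_0$ and $C_0$ are universal.
\end{enumerate}
\end{lem}
\begin{proof}[Proof Sketch.]
Join $P$ to $Q$ by clamped exponential tilts, and change measure to a tilt at which the test rejects with probability $1/2$. This combines the classical argument of \citet{SGB} with the coupling argument of \citet{ASZ}, \citet{CKMSU} and \citet{JGBFR}.
\end{proof}

\subsection{Compressing the evidence}\label{s:compress}

Recording the evidence against each of $m$ hypotheses separately takes order $m$ bits. We show that order $\log m$ bits suffice. In the next two lemmas $\eta\le1/2$ is the reciprocal of an integer. The first concerns distributions rather than data.

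\begin{lem}\label{lem:cover}
Let $A(P_j,P_0)\le\rho$ for $j=1,\ldots,m$, and let $\mu$ be a probability measure dominating $P_0,\ldots,P_m$. The set $\{R\ll\mu:A(R,P_0)\le\rho\}$ can be split into at most $\exp(C\eta^{-4}\log(2m))$ classes, on each of which every $I(\cdot\|P_j)$ varies by at most $C\eta\rho$.
\end{lem}
\begin{proof}[Proof Sketch.]
After the clamping interval is fixed and slightly smoothed, the part of $I(R\|P)$ that depends on both arguments is an inner product in a Hilbert space. The perceptron covering bound of \citet{Zhang} then applies.
\end{proof}

We cannot take $R$ to be the empirical distribution, which may be singular to every $P_j$. Instead, we replace the database by a distribution against which the evidence is, for all hypotheses at once, not much stronger than what a short list of statistics certifies. Minimax duality for vectors of distances to candidate distributions was used in density estimation by \citet{BKM}.

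\begin{lem}\label{lem:compress}
Let $P_0\in\{P_1,\ldots,P_m\}$ and $A(P_j,P_0)\le\rho$ for all $j$. There are a list $\mathscr R$ of distributions and sets $U_j\subset\{u\in\U:P_je^u\le1\}$, each nonempty and of size at most $\exp(C\eta^{-7}\log(2m))$, with the following property. For every $x\in\X^n$, some $R\in\mathscr R$ satisfies
\begin{equation}\label{eq:compress}
I(R\|P_j)\le\max_{u\in U_j}\frac{S_x(u)}n+C\eta\rho\qquad\text{for all }j.
\end{equation}
\end{lem}

We now apply this throughout the model. A \emph{score} on a finite set $\Y$ is a measurable function $d:\Y\times\X^n\to[0,\infty)$ such that $\min_yd(y,x)=0$ for all $x$, and $|d(y,x)-d(y,x')|\le\ep$ for neighbors $x,x'$.

\begin{lem}\label{lem:labels}
Let $\M$ have dimension at most $D$. For $k\ge1$ set $\eta=2^{-k}$ and $\rho=D\eta^{-10}/n$. There are a set $\Y_k$ with $\log|\Y_k|\le CD\eta^{-8}$ and a score $d_k$ on $\Y_k$ with the following property. If $P,Q\in\M$, $A(P,Q)\le\rho$, and $(a,b)$ is attainable with $a,b>0$, then for every $y\in\Y_k$,
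\[\min\left\{e^{na}\,\EE_Pe^{-(1-\eta)d_k(y,X)},\ e^{nb}\,\EE_Qe^{-(1-\eta)d_k(y,X)}\right\}\le\exp(CD\eta^{-9}).\]
\end{lem}
\begin{proof}[Proof Sketch.]
A tournament on a net, in the manner of \citet{Birge}, selects a center near the data. The label records the distribution given by Lemma \ref{lem:compress} around that center. Distant centers reuse the same labels, through a coloring of the net as in \citet{Assouad}. The score is a distance from $x$ to the databases with label $y$.
\end{proof}

\subsection{Releasing all scales with one budget}\label{s:release}

The exponential mechanism \citep{MT}, including its inverse sensitivity form \citep{AD}, gives label $y$ weight $e^{-d(y,x)/2}$. We need nearly $e^{-d(y,x)}$, and we need it for many scores at once. Algorithm \ref{alg} starts from exponential mechanisms with small budgets and then caps their tails. The caps are rarely active, so they have little effect on the normalization.

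\begin{algorithm}
\caption{Capped exponential mechanism}\label{alg}
\small
INPUT: $x\in\X^n$, and scores $d_k$ on sets $\Y_k$ of sizes $M_k$, for $k=1,\ldots,K$.
\begin{algorithmic}[1]
\STATE Let $\mu_k(\cdot\mid x)$ be the pmf proportional to $\exp(-2^{-k-3}d_k(\cdot,x))$, and $\mu(y\mid x)=\prod_k\mu_k(y_k\mid x)$.
\STATE Set $H_k=3+2^{k+3}\log(2^{k+3}M_k)$.
\STATE Set $\nu(y\mid x)=\min_k\big\{\exp\big(H_k-(1-2^{-k})d_k(y_k,x)\big)\prod_{j>k}\mu_j(y_j\mid x)\big\}$.
\STATE Let $\lambda(x)$ be the least $\lambda$ with $\sum_y\min\{\lambda\mu(y\mid x),\nu(y\mid x)\}=1$.
\end{algorithmic}
OUTPUT: $Y=(Y_1,\ldots,Y_K)$ with pmf $\pi(y\mid x)=\min\{\lambda(x)\mu(y\mid x),\nu(y\mid x)\}$.
\end{algorithm}

\begin{lem}\label{lem:release}
Algorithm \ref{alg} is well defined and $\ep$-DP. For all $k$, $x$ and $y\in\Y_k$,
\[\Pr(Y_k=y\mid x)\le M_1\cdots M_{k-1}\exp\big(H_k-(1-2^{-k})d_k(y,x)\big).\]
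\end{lem}
\begin{proof}
Between neighbors, $\log\mu_k$ changes by at most $2^{-k-2}\ep$. Hence $\log\mu$ changes by at most $\ep/4$, and $\log\nu$ by at most $\ep$.

Fix $x$. Call $y$ \emph{good} if $d_k(y_k,x)\le H_k-3$ for all $k$, and \emph{bad} otherwise. A good $y$ has $\nu(y\mid x)\ge e^3\mu(y\mid x)$. The normalizing sum of $\mu_k$ is at least $1$, so
\[\mu(\text{bad}\mid x)\le\sum_kM_k\exp\big(-2^{-k-3}(H_k-3)\big)=\sum_k2^{-k-3}\le1/8.\]
The sum in step 4 is continuous and nondecreasing in $\lambda$, vanishes at $0$, and is at least $7/4$ at $2$. Thus $\lambda(x)$ exists, $\lambda(x)\le2$, and $\pi(\text{bad}\mid x)\le1/4$.

Let $x'$ be a neighbor of $x$, and put $\lambda'=e^{3\ep/4}\lambda(x)$. Then
\[\min\{\lambda'\mu(y\mid x'),\nu(y\mid x')\}\ge\min\{e^{\ep/2}\lambda(x)\mu(y\mid x),\ e^{-\ep}\nu(y\mid x)\}.\]
The right side is at least $e^{-\ep}\pi(y\mid x)$ for all $y$. For good $y$ it equals $e^{\ep/2}\pi(y\mid x)$, because $2e^{1/2}\le e^2$. By Jensen's inequality, its sum over $y$ is at least $\exp(\frac34\cdot\frac\ep2-\frac\ep4)\ge1$. Therefore $\lambda(x')\le\lambda'$. By symmetry, $\log(\lambda\mu)$ changes by at most $\ep$ between neighbors, and so does $\log\pi$.

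For the last claim, bound $\pi$ by the $k$th term in step 3 and sum over the other coordinates.
\end{proof}

\subsection{Nearly optimal private p-values}

Let $K\ge1$ be the least integer with $D2^{10K}\ge2n$. Let $Y$ be the output of Algorithm \ref{alg} for the scores of Lemma \ref{lem:labels}, and let $\pi_{P,k}$ be the marginal pmf of $Y_k$ when $X\sim P^n$. Define
\[\pv_Y(P)=\min\Big\{1,\ \min_{k\le K}2^kM_k\,\pi_{P,k}(Y_k)\Big\}.\]

\begin{proof}[Proof of Theorem \ref{thm:main}.]
Privacy follows from Lemma \ref{lem:release}. Under $P$, the event $2^kM_k\pi_{P,k}(Y_k)\le\al$ has probability at most $2^{-k}\al$. So the $p$-values are valid.

Fix $P\ne Q$ and write $A=A(P,Q)$. Let $k\ge1$ be least with $D2^{10k}\ge nA$. Then $k\le K$ because $A\le2$. We have $H_k+\log(2^kM_1\cdots M_k)\le CD2^{9k}$, and minimality of $k$ gives $D2^{9k}\le C(D+D^{1/10}(nA)^{9/10})$. By Lemmas \ref{lem:labels} and \ref{lem:release}, for each attainable $(a,b)$ with $a,b>0$, every value of $Y$ satisfies
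\[\min\{e^{na}\pv_Y(P),\ e^{nb}\pv_Y(Q)\}\le e^\Delta/4,\qquad\Delta=C_1\big(D+D^{1/10}(nA)^{9/10}\big).\]
It remains to find an attainable pair with
\begin{equation}\label{eq:goal}
na\ge\log(1/\al)+\Delta,\qquad nb\ge\log(1/\beta)+\Delta.
\end{equation}
The universal constants $C_1,C_2,C_3$ in this proof do not depend on $C_*$.

Choose $C_2$ so that $nA\ge C_2(D+L)$ implies $nA/16\ge L+\Delta$. In that case $(A/16,A/16)$ satisfies \eqref{eq:goal}.

Suppose instead that $nA<C_2(D+L)$. Put $t=D/L$ and $N=n^*(P,Q;\al,\beta)$. Since $NA\ge c_0L$, condition \eqref{eq:n} gives $c_0\Gamma(t)<C_2(1+t)$. For $C_*\ge C_2/c_0$, it follows that $t^{1/20}<C_2/(c_0C_*)\le1$. Thus $nA\le2C_2L$ and $n/N\le2C_2/c_0$. Also $\sqrt L\le t^{1/10}L$, so
\[\Delta+(n/N)C_0\sqrt L\le C_3t^{1/10}L.\]
By exchanging the two hypotheses if necessary, assume $\beta\le\al$, so that $\log(1/\beta)\ge L/2$. Take $\sigma=(C_3/c_0)^{1/2}t^{1/20}$, which is at most $1$ when $C_*$ is large. The pair from Lemma \ref{lem:two} satisfies
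\begin{align*}
na&\ge\log(1/\al)-C_0\sqrt L+C_3t^{1/10}L,\\
nb&\ge\log(1/\beta)+C_*t^{1/20}L/2-(n/N)C_0\sqrt L-114C_2\sigma L.
\end{align*}
Both parts of \eqref{eq:goal} follow when $C_*/2\ge C_3+114C_2(C_3/c_0)^{1/2}$.
\end{proof}

\subsection{The dimension is necessary}

At $\al=\beta=1/4$, Corollary \ref{cor:tests} exceeds the two-point benchmark by a factor $O(D)$. This order is correct in every model.

\begin{thm}\label{thm:converse}
Let $0<\ep\le1$ and $\kappa\ge1$. Suppose that for every $n$ there is an $\ep$-DP release with $p$-values for $\M$ that have the following property. For every finite $\M_0\subset\M$ and $Q\in\M\setminus\M_0$ with $n\ge\kappa\max_{P\in\M_0}n^*(P,Q;\frac14,\frac14)$, the induced level $1/4$ test of $\M_0$ has power at least $3/4$ at $Q$. Then $\M$ has dimension at most $C\kappa$.
\end{thm}
\begin{proof}
The test $\phi(x)=1/(1+e^{-S_x(h_{P,Q})})$ is $\ep$-DP, and both of its error probabilities are at most $e^{-nA(P,Q)/16}$. Hence $n^*(P,Q;\frac14,\frac14)\le25/A(P,Q)$.

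Let $P_1,\ldots,P_m\in B(P_0,2\rho)$ have pairwise $A>\rho$, with $m\ge2$. Then $\rho<2$. Take $n=\lceil25\kappa/\rho\rceil$, and let $E_j$ be the event that $P_j$ is the only one of these $m$ distributions with $p$-value above $1/4$. The events are disjoint, and $\Pr_{P_j}(E_j)\ge1/2$. Since $nA(P_0,P_j)\le54\kappa$, part 1) of Lemma \ref{lem:two} gives $\Pr_{P_0}(E_j)\ge e^{-C\kappa}$. So $m\le e^{C\kappa}$. The balls of radius $\rho$ around a maximal such set cover $B(P_0,2\rho)$.
\end{proof}

\section{Confidence sets}\label{s:sets}

A separate private test for each parameter value does not in general give a private confidence set. Our tests are all functions of $Y$, so inverting them is post-processing. For any parameter $g(P)$, let
\[G_\al(Y)=\{g(P):P\in\M,\ \pv_Y(P)>\al\}.\]
These sets are nested in $\al$ and have coverage at least $1-\al$. They are nearly uniformly most accurate in the following sense.

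\begin{cor}\label{cor:sets}
In the setting of Theorem \ref{thm:main}, let $Q\in\M$ and $\al,\beta\in(0,1/4]$. Let $G'$ be any $\ep$-DP confidence set for $g$ with coverage $1-\al$, based on $N\le n/\Gamma(D/L)$ observations. With probability at least $1-\beta$ under $Q$, the set $G_\al(Y)$ excludes every value $z$ for which $\Pr_Q(z\in G')\le\beta$.
\end{cor}
\begin{proof}
Let $\M_0$ consist of the $P$ for which $g(P)$ is such a value. Then $Q\notin\M_0$. For $P\in\M_0$, rejecting when $g(P)\notin G'$ shows that $n^*(P,Q;\al,\beta)\le N$. Apply Corollary \ref{cor:tests}.
\end{proof}

\begin{remark}[Point Estimation]
Let $g$ be real-valued, and take $\beta=\al\le1/4$. With probability at least $1-\al$ under $Q$, the set $G_\al(Y)$ contains $g(Q)$, and all of its points are within
\[\sup\{|g(P)-g(Q)|:P=Q\text{ or }n^*(P,Q;\al,\al)>n/\Gamma(D/L)\}\]
of $g(Q)$. At $\al=1/4$ this is the two-point modulus of \citet{MSU}. In a model of finite dimension, one release therefore attains their benchmark for all parameters, with a factor $O(D)$ in the sample size.
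\end{remark}

\section{Applications}\label{s:appl}

\subsection{Finite, multinomial and smooth models}

The following bounds do not depend on $\ep\in(0,1]$.

\begin{prop}\label{prop:examples}
\begin{enumerate}[1)]
\item A model with $m$ members has dimension at most $\max(1,\log m)$.
\item The model of all distributions on $k$ categories has dimension at most $4k$.
\item Let $\Theta\subset\RR^d$ and $\Lambda\ge1$. Suppose that $\TV(P_\ta,P_{\ta'})\ge\|\ta-\ta'\|/\Lambda$ and $\|\sqrt{p_\ta}-\sqrt{p_{\ta'}}\|_2\le\Lambda\|\ta-\ta'\|$ for all $\ta,\ta'\in\Theta$. Then $\{P_\ta\}$ has dimension at most $d\log(33\Lambda^4)$.
\end{enumerate}
\end{prop}

Part 2) includes the boundary of the simplex. For a $2\times2$ table under multinomial sampling, for example, Corollaries \ref{cor:tests} and \ref{cor:sets} apply with $D=16$ to independence, the odds ratio and the difference of proportions, all from the same release.

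\subsection{Monotone likelihood ratio families when $\de=0$}

\begin{defn}[MLR Family]
Let $\{P_\ta:\ta\in\Theta\}$, with $\Theta\subset\RR$, be distinct distributions dominated by a $\sigma$-finite measure. The family has \emph{MLR} in a statistic $T:\X\to\RR$ if, for all $\ta<\ta'$, the ratio $(p_{\ta'}-p_\ta)/(p_{\ta'}+p_\ta)$ agrees $(P_\ta+P_{\ta'})$-almost everywhere with a nondecreasing function of $T$.
\end{defn}

The condition concerns one record, and supports may vary with $\ta$. It covers one-parameter exponential families and location families with a log-concave density, including uniform ones. The key fact is that $A$ is approximately superadditive along such a family.

\begin{lem}\label{lem:super}
In an MLR family, let $\ta_0<\cdots<\ta_m$ and $\TV(P_{\ta_0},P_{\ta_m})\le1/4$. Then
\[\sum_{j=1}^mA(P_{\ta_{j-1}},P_{\ta_j})\le512\,A(P_{\ta_0},P_{\ta_m}).\]
\end{lem}

Given $p$-values for the family, let $J_\al$ be the smallest interval containing $\{\ta:\pv_Y(P_\ta)>\al\}$. These intervals are nested and have coverage at least $1-\al$. Rejecting when $J_\al\cap(-\infty,\ta_0]$ is empty is a level $\al$ test of $H_0:\ta\le\ta_0$.

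\begin{thm}\label{thm:mlr}
Let $0<\ep\le1$. Suppose that an MLR family is a union of $m$ sets, each of total variation diameter at most $1/4$.
\begin{enumerate}[1)]
\item The family has dimension at most $D=10+\log m$.
\item For the release of Theorem \ref{thm:main}, if $\ta_0<\ta_1$, $\al,\beta\in(0,1/4]$ and $n\ge\Gamma(D/L)\,n^*(P_{\ta_0},P_{\ta_1};\al,\beta)$, then
\begin{equation}\label{eq:interval}
\Pr\nolimits_{\ta_1}\big(J_\al\cap(-\infty,\ta_0]\ne\emptyset\big)\le\beta.
\end{equation}
The same holds for $\ta_0>\ta_1$, with $[\ta_0,\infty)$.
\end{enumerate}
\end{thm}
\begin{proof}
1) Take points with pairwise $A>\rho$ that lie in one of the $m$ sets and in a ball of radius $2\rho$. The two extreme points have $A\le16\rho$. By Lemma \ref{lem:super}, there are at most $1+512\cdot16<e^{10}$ points. Maximal such collections give the required cover.

2) By Corollary \ref{cor:tests}, it suffices to show that replacing $\ta_0$ by $\ta<\ta_0$ does not increase $n^*$. For one record, the most powerful tests of $\ta_0$ against $\ta_1$ can be taken nondecreasing in $T$. Their size under $\ta$ is at most their size under $\ta_0$. So the pair $(P_\ta,P_{\ta_1})$ admits at least as much power at every level as $(P_{\ta_0},P_{\ta_1})$. By the theorem of \citet{Blackwell} on dichotomies, this is equivalent to the existence of a Markov kernel carrying the first pair to the second. Applying the kernel independently to each record, before running a test, preserves privacy and both error probabilities.
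\end{proof}

\begin{remark}
Stochastic ordering alone does not give 1). Consider the shifts of $0.9\,\mathrm{Unif}(0,1)+0.1\,\mathrm{Unif}(0,w)$ by $\ta\in[0,0.1]$. The total variation diameter is below $1/4$. Shifts at least $w$ apart have total variation distance at least $0.1$, and hence $\ep/400\le A\le2\ep$. The dimension therefore tends to infinity as $w\to0$.
\end{remark}

\subsection{Monotone likelihood ratio families when $\de>0$}\label{s:delta}

With $\de>0$, a preliminary step in the style of \citet{KV} removes all dependence on the range. Define $n^*_\de$ as $n^*$, but over $(\ep,\de)$-DP tests.

\begin{thm}\label{thm:delta}
Let $0<\ep\le1$, $0<\de\le\ep/16$ and $n\ge1$. Every MLR family has an $(\ep,\de)$-DP release and $p$-values with the following property. If $\ta_0<\ta_1$, $\al,\beta\in[2\de/\ep,1/8]$ and
\[n\ge\big(1+CL^{-1/20}\big)\,n^*_\de(P_{\ta_0},P_{\ta_1};\al,\beta)+\frac{C\log(1/\de)}\ep,\]
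then \eqref{eq:interval} holds. The same is true for $\ta_0>\ta_1$, with $[\ta_0,\infty)$. The constant $C$ is universal.
\end{thm}

\section{Discussion and future directions}\label{s:disc}

The Tulap statistic of \citet{AS} lets an analyst choose among one-sided binomial questions after the release, at no cost. We have shown that, for $\ep\le1$ and any model of finite dimension, the analyst may choose among all hypotheses at a bounded cost in sample size, and that the relative cost vanishes with the error probabilities. In this sense one private statistic is approximately sufficient for all private tests.

The result has limitations. Our constants are large, and the construction is not computationally efficient. We have not optimized the exponent $1/20$. The guarantees concern power at least $3/4$, and say nothing about alternatives at which the best power is barely above the level.

The obstruction in Theorem \ref{thm:converse} is that of excluding many hypotheses at once, which also arises without privacy. A smaller factor may be possible if the benchmark is the best private test of the whole composite null. It would also be useful to treat general $f$-DP, and error probabilities below $\de/\ep$.

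\section{Detailed proofs and technical lemmas}\label{s:proofs}

We repeatedly use the inequalities $1+z+z^2/3\le e^z\le1+z+z^2$ for $|z|\le1$. In particular,
\begin{equation}\label{eq:mean}
Pu\le-Pu^2/3\qquad\text{if }u\in\U\text{ and }Pe^u=1.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:basic}.]
1) Let $\omega$ be the integrand of $A$. We show that $|q-p||f|\le tpf^2+\omega/t$ pointwise. This is clear where $\omega=\ep|q-p|$. Elsewhere $\omega=(q-p)^2/(p+q)$. If $q\le3p$, use $|q-p||f|\le tpf^2+(q-p)^2/(4tp)$. If $q>3p$, use $|q-p|\le2\omega$.

2) Let $\psi=[(q-p)/(q+p)]_{[-\ep,\ep]}$, with $0/0=0$. Then
\begin{equation}\label{eq:psi}
Q\psi-P\psi=A,\qquad P\psi^2+Q\psi^2\le A.
\end{equation}
Take $\psi$ for the pair $(P,R)$ and apply 1) twice with $t=1/2$:
\[A(P,R)=(R-Q)\psi+(Q-P)\psi\le\tfrac12A(P,R)+2A(Q,R)+2A(P,Q).\]
For the lower bound on $A$, apply 1) with $t=1/2$ and $f=\min(\tau,\ep)1\{q>p\}$. The upper bound is immediate.

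3) Put $h_{P,Q}=\frac14(\psi-\frac12(P\psi+Q\psi))$. By \eqref{eq:psi},
\[\log Pe^{h_{P,Q}}\le-A/8+P\psi^2/16\le-A/16.\]
The bound for $Q$ is symmetric.

4) By 3) and Jensen's inequality, $Qh_{P,Q}\ge A/16$, which gives the lower bound. If $u\in\U$ and $Pe^u=1$, then 1) and \eqref{eq:mean} give $Qu\le Pu+Pu^2/3+3A\le3A$.

5) Subtract a constant so that $Pe^u=1$, and let $f=e^{(1-\eta)u}-1$. The exponential has second derivative at least $e^{-1}$ on $[-1,1]$, so $f\le(1-\eta)(e^u-1)-\eta u^2/12$. Thus $Pf\le-\eta Pu^2/12$. Since $|f|\le2|u|$, part 1) applied to $f/2$ with $t=\eta/24$ gives $Qf-Pf\le\eta Pu^2/12+48A/\eta$. Finally, $\log(1+Qf)\le Qf$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}.]
\emph{A connected family of tilts.} For $s\in[0,1]$ let $w=\ep/\max(s,1-s)$. For $t\in[-w,0]$ let $h=[\log(q/p)]_{[t,t+w]}$, taking $\log(0/0)=0$. The difference $Pe^{sh}-Qe^{-(1-s)h}$ is continuous in $(s,t)$ and nondecreasing in $t$. It is nonpositive at $t=-w$ and nonnegative at $t=0$. Take any zero $t$, and write $e^{-E}$ for the common value. Then
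\[\tilde p=p\,e^{sh+E},\qquad\tilde q=q\,e^{-(1-s)h+E}\]
are probability densities. We have $h=t+w$ where $\tilde q>\tilde p$, and $h=t$ where $\tilde q<\tilde p$. Hence $\tilde Qh-\tilde Ph=w\tau$, where $\tau=\TV(\tilde P,\tilde Q)$.

Let $\zeta=0$ if $s<1/2$, let $\zeta=1$ if $s>1/2$, and allow any $\zeta\in[0,1]$ if $s=1/2$. Put
\[R=(1-\zeta)\tilde P+\zeta\tilde Q,\qquad u=s(h-Rh),\qquad v=-(1-s)(h-Rh).\]
Then $u,v\in\U$. Since $sw=\ep$ when $\zeta>0$, and $(1-s)w=\ep$ when $\zeta<1$,
\begin{align*}
a_0:=-\log Pe^u&=E+sRh=\mathrm{KL}(\tilde P\|P)+\ep\zeta\tau,\\
b_0:=-\log Qe^v&=E-(1-s)Rh=\mathrm{KL}(\tilde Q\|Q)+\ep(1-\zeta)\tau.
\end{align*}
In particular $a_0,b_0\ge0$. The allowed triples $(s,t,\zeta)$ form a compact set with a nonempty convex fiber over each $s\in[0,1]$, so this set is connected. The distribution $R$ depends continuously on the triple in total variation. It equals $P$ at $s=0$ and $Q$ at $s=1$.

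\emph{Change of measure.} Let $\phi$ be $\ep$-DP with $z=R^N\phi\ge1/2$. Put $g=sh+E$, so that $|g|\le1$ and $\mathrm{KL}(\tilde P\|P)=\tilde P(g-1+e^{-g})\ge\tilde Pg^2/3$. Take independent pairs $(X_i,X_i')$ with marginals $\tilde P$ and $R$, and with $\Pr(X_i\ne X_i')=\zeta\tau$. The variable
\[V=\sum_{i=1}^N\big(g(X_i)+\ep1\{X_i\ne X'_i\}\big)\]
has mean $Na_0$ and variance at most $2N(\tilde Pg^2+\ep^2\zeta\tau)\le6Na_0$. By privacy and then Jensen's inequality,
\[P^N\phi=\EE\,\phi(X)e^{-S_X(g)}\ge\EE\,\phi(X')e^{-V}\ge z\exp\big(-\EE[\phi(X')V]/z\big).\]
The variance of $\phi(X')$ is at most $z(1-z)\le z^2$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:change}
P^N\phi\ge z\exp\big(-Na_0-\sqrt{6Na_0}\big).
\end{equation}
The same argument applies with $Q$, $1-\phi$ and $b_0$.

At $s=1$ we have $R=Q$ and $a_0=Qu-\log Pe^u\le3A$. This proves 1).

Now let $\phi$ attain $N=n^*$. Part 1) gives $3NA+\sqrt{18NA}\ge\log(3/(4\al))\ge\frac34\log(1/\al)$, and likewise for $\beta$. Since $\log(1/\al)$ and $\log(1/\beta)$ are at least $1$, it follows that $NA\ge c_0L$. By connectedness, some triple has $R^N\phi=1/2$, and necessarily $0<s<1$. For this triple, \eqref{eq:change} and its counterpart give
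\[Na_0\ge\log(1/\al)-C_0\sqrt L,\qquad Nb_0\ge\log(1/\beta)-C_0\sqrt L.\]

\emph{Trading the exponents.} It remains to show that $(a_0+\sigma^2A,\ b_0-57\sigma A)$ is attainable. Write $u=-s'v$ with $s'>0$. Jensen's inequality gives $s'Pv\ge a_0\ge0$. Put $\bar v=v+b_0$, so that $Qe^{\bar v}=1$. By \eqref{eq:mean} and Lemma \ref{lem:basic}, part 1),
\[0\le P\bar v\le Q\bar v+Q\bar v^2/6+6A\le-Q\bar v^2/6+6A.\]
So $Q\bar v^2\le36A$. The same part, with $f=\bar v^2$ and $t=1/2$, gives $P\bar v^2\le56A$. Consequently
\begin{equation}\label{eq:trade}
\log Pe^{-\sigma v}\le-\sigma Pv+56\sigma^2A.
\end{equation}
Let $v'=v+57\sigma A$ and $u'=-\max(s',\sigma)v'$. Both lie in $\U$, and $-\log Qe^{v'}=b_0-57\sigma A$. If $s'\ge\sigma$, then $-\log Pe^{u'}=a_0+57s'\sigma A$. If $s'<\sigma$, then \eqref{eq:trade} gives $-\log Pe^{u'}\ge\sigma Pv+\sigma^2A$. In either case $-\log Pe^{u'}\ge a_0+\sigma^2A$.
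\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}.]
\emph{Smoothing.} For a compact interval $W$ containing $0$, define
\[c_W(r,p)=\max_{u\in W}\{ru-p(e^u-1)\},\qquad I_W(R\|P)=\int c_W(r,p)\,d\mu.\]
Thus $I_W$ is the supremum of $Ru-P(e^u-1)$ over $W$-valued functions $u$. If $|W|\le\ep$, then $I_W\le I$, because $\log z\le z-1$. The objective is concave and vanishes at $u=0$, so $I_{\lambda W}\le\lambda I_W$ for $\lambda\ge1$.

Put $\gamma=\eta\ep$. For $t\in\{-\ep,-\ep+\gamma,\ldots,0\}$ let
\[W_t=[t,t+\ep+2\gamma],\qquad\bar I_t=\frac1\gamma\int_0^\gamma I_{W_t-s}\,ds.\]
Each $u\in\U$ with $Pe^u=1$ takes values in $[t,t+\ep+\gamma]$ for some such $t$. This interval lies in $W_t-s$ for all $s\in[0,\gamma]$. Hence
\[I\le\max_t\bar I_t\le(1+2\eta)I.\]
Since $I(R\|P_j)\le24\rho$, it suffices to control the variation of each $\bar I_t(\cdot\|P_j)$.

\emph{An inner product.} The derivative of $c_W(r,p)$ in $r>0$ is $[\log r-\log p]_W$, and $c_W(p,p)=0$. Therefore
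\[c_W(r,p)-c_W(p_0,p)-c_W(r,p_0)=\int_{p_0}^r\big([\log z-\log p]_W-[\log z-\log p_0]_W\big)\,dz,\]
with $\log0=-\infty$. Take $W=W_t-s$, use $[y]_{W_t-s}=[y+s]_{W_t}-s$, and substitute $w=\log z+s$. Averaging over $s$ and integrating over $\X$ gives
\begin{equation}\label{eq:inner}
\bar I_t(R\|P_j)=\bar I_t(P_0\|P_j)+\bar I_t(R\|P_0)+\langle\Phi_{t,j},\Psi_R\rangle.
\end{equation}
The inner product is that of $L^2(d\mu\otimes e^wdw)$, and
\begin{align*}
\Phi_{t,j}&=[w-\log p_j]_{W_t}-[w-\log p_0]_{W_t},\\
\Psi_R&=\frac1\gamma\int_0^\gamma e^{-s}\big(1\{e^{w-s}<r\}-1\{e^{w-s}<p_0\}\big)\,ds.
\end{align*}
At each point of $\X$, each of these functions has constant sign in $w$, and
\begin{align*}
|\Phi_{t,j}|&\le2\min\{\ep,|\log(p_j/p_0)|\},&\int|\Phi_{t,j}|e^wdw&=|p_j-p_0|\int_{W_t}e^udu\le C\ep|p_j-p_0|,\\
|\Psi_R|&\le\gamma^{-1}\min\{\ep,|\log(r/p_0)|\},&\int|\Psi_R|e^wdw&=|r-p_0|.
\end{align*}
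Since $|p-q|/(p+q)=\tanh(\frac12|\log(p/q)|)$, we have $\int|p-q|\min\{\ep,|\log(p/q)|\}\le3A(P,Q)$. It follows that $\|\Phi_{t,j}\|^2\le C\ep\rho$ and $\|\Psi_R\|^2\le3\rho/\gamma$. The product of the resulting bounds on the two norms is $C\rho\eta^{-1/2}$.

\emph{Covering.} Fix $t$, and rescale by these bounds so that all norms are at most $1$. Let $\xi=\eta^{3/2}$ and start from $Z=0$. While some $j$ has $|\langle\Phi_{t,j},\Psi_R-Z\rangle|>\xi$, add $\pm\xi\Phi_{t,j}$ to $Z$, with the sign of that inner product. Each step lowers $\|\Psi_R-Z\|^2$ by at least $\xi^2$, so there are at most $\eta^{-3}$ steps. The final $Z$ takes at most $(2m+1)^{\eta^{-3}}$ values. It determines the inner products in \eqref{eq:inner} to within $C\eta\rho$.

Classify $R$ by this $Z$, and by $\bar I_t(R\|P_0)\in[0,6\rho]$ rounded to a multiple of $\eta\rho$, for each of the $1+1/\eta$ values of $t$. This gives the stated number of classes.
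\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compress}.]
We use the minimax theorem of \citet{Fan}: if a real function $F(a,b)$ is concave and upper semicontinuous in $a$ on a compact convex set, and convex in $b$ on a convex set, then $\max_a\inf_bF=\inf_b\max_aF$.

Let $\mu$ be the average of the $P_j$, and let $\mathscr K=\{R\ll\mu:I(R\|P_0)\le300\rho\}$. This set is convex. By Lemma \ref{lem:basic}, its members have $A(R,P_0)\le2400\rho$ and $I(R\|P_j)\le C\rho$. For a probability vector $\pi$, put
\[V(\pi)=\inf_{R\in\mathscr K}\sum_j\pi_jI(R\|P_j).\]
The infimum is unchanged if taken over all $R\ll\mu$. Indeed, $R=P_0$ gives at most $3\rho$. Any $R$ that gives at most $3\rho$ has $A(R,P_j)\le24\rho$ for some $j$, so $A(R,P_0)\le100\rho$ and $R\in\mathscr K$.

\emph{The statistics.} Let $J=\eta^{-7}$. Consider a tuple $(j_1,\ldots,j_J)$ with empirical distribution $\hat\pi$. Modulo $\mu$-null sets, the set $\{u\in\U:|u|\le\ep,\ P_je^u\le1\}$ is convex, closed and bounded in $L^2(\mu)$, and hence weakly compact. Since it is uniformly bounded, $u\mapsto Ru$ is weakly continuous on it for every $R\ll\mu$. The maximum of $Ru$ on this set is $I(R\|P_j)$. The minimax theorem therefore gives $u_1,\ldots,u_J\in\U$ with $P_{j_i}e^{u_i}\le1$ and
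\begin{equation}\label{eq:witness}
\frac1J\sum_{i=1}^Ju_i\ge V(\hat\pi)
\end{equation}
$\mu$-almost everywhere. On the exceptional null set, give all the $u_i$ their values at one unexceptional point. Then \eqref{eq:witness} holds everywhere. Put $u_i$ into $U_{j_i}$, and do this for every tuple. Then $1\le|U_j|\le Jm^J$.

\emph{From tuples to all weights.} Fix $x$, and let $f_j=\max_{u\in U_j}S_x(u)/n$. Averaging \eqref{eq:witness} over the records gives $V(\hat\pi)\le\sum_j\hat\pi_jf_j$ for every tuple. Now draw the tuple i.i.d.\ from an arbitrary $\pi$, and let $\xi_i$ be independent random signs. By symmetrization,
\[V(\pi)-\EE V(\hat\pi)\le\EE\sup_{R\in\mathscr K}\sum_j(\pi_j-\hat\pi_j)I(R\|P_j)\le2\,\EE\sup_{R\in\mathscr K}\frac1J\sum_i\xi_iI(R\|P_{j_i}).\]
Condition on the tuple, and apply Lemma \ref{lem:cover} to its $J$ distributions with radius $2400\rho$. For $M$ vectors with entries bounded by $b$, the expected maximum of their randomly signed averages is at most $b\sqrt{2(\log M)/J}$. So the right side is at most
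\[C\eta\rho+C\rho\sqrt{\eta^{-4}\log(2J)/J}\le C\eta\rho.\]
Thus $V(\pi)\le\sum_j\pi_jf_j+C\eta\rho$ for all $\pi$. A second use of the minimax theorem gives
\[\inf_{R\in\mathscr K}\max_j\{I(R\|P_j)-f_j\}=\max_\pi\Big\{V(\pi)-\sum_j\pi_jf_j\Big\}\le C\eta\rho.\]
Finally, apply Lemma \ref{lem:cover} to all $m$ distributions, and let $\mathscr R$ contain one member of each class that meets $\mathscr K$. This list does not depend on $x$. Replacing a near-minimizer by the member of its class proves \eqref{eq:compress}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:labels}.]
Note that $D\eta^{-9}=\eta n\rho$.

\emph{The net.} Let $\Net\subset\M$ be a maximal set with pairwise $A>\eta^2\rho$. A ball of radius $\eta^2\rho/8$ contains at most one of its points. Iterating Definition \ref{def:dim} gives
\begin{equation}\label{eq:pack}
|\Net\cap B(P,\lambda\rho)|\le(16\lambda/\eta^2)^{2D}\qquad(\lambda\ge1).
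\end{equation}
In particular $\Net$ is finite, and we fix an ordering of it. Color $\Net$ greedily so that distinct points with $A\le4800\rho$ receive different colors. For each $P_0\in\Net$, apply Lemma \ref{lem:compress} to $\Net\cap B(P_0,600\rho)$. This gives an ordered list $\mathscr R(P_0)$, and a set $U(P_0,P')$ for each net point $P'$ in that ball. By \eqref{eq:pack}, the number of colors and the sizes of all these lists and sets are at most $\exp(CD\eta^{-8})$.

\emph{Labels and scores.} Say that $P'\in\Net$ is \emph{defeated} at $x$ if $S_x(h_{P',P''})\ge0$ for some $P''\in\Net$ with $A(P',P'')>128\rho$. By antisymmetry of $h$, any two undefeated points have $A\le128\rho$. If all points are defeated, give $x$ the label $\bot$. Otherwise, call the first undefeated point $P_0$ the \emph{center} of $x$. The label of $x$ then consists of the color of $P_0$ and the position of the first $R\in\mathscr R(P_0)$ that satisfies \eqref{eq:compress}. Let $\Y_k$ be the set of labels that occur.

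Let $\mathscr F\subset\U$ be the finite set consisting of all $h_{P',P''}$ for net points and all members of the sets $U(P_0,P')$. Define
\[d_k(y,x)=\inf\Big\{\max_{f\in\mathscr F}|S_x(f)-S_{x'}(f)|:x'\text{ has label }y\Big\}.\]
This is a $1$-Lipschitz function of the vector $(S_x(f))_{f\in\mathscr F}$ in the maximum norm, and it vanishes at the label of $x$. So it is a score.

\emph{What a label certifies.} Let $u,v$ show that $(a,b)$ is attainable. Since $b>0$, we have $Qv<0$ and so $Qu>0$. Hence $a\le I(Q\|P)\le3\rho$, and likewise $b\le3\rho$.

Choose $P',Q'\in\Net$ within $\eta^2\rho$ of $P,Q$. Then $A(P',Q')\le21\rho$. Call a net point \emph{near} if it is within $600\rho$ of both $P'$ and $Q'$. At most one near point has any given color. If $P'$ or $Q'$ is undefeated at $x$, then the center of $x$ is near, because $4(128+21)\le600$.

Fix $y$. Suppose first that $y$ consists of the color of a near point $P_0$ and the position of some $R\in\mathscr R(P_0)$. Either $Ru\ge0$ or $Rv\ge0$, and by symmetry we assume the former. Lemma \ref{lem:basic}, part 5), gives
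\[I(R\|P')\ge-\log P'e^{(1-\eta)u}\ge(1-\eta)a-48\eta\rho\ge a-51\eta\rho.\]
If $x'$ has label $y$ and $P'$ is undefeated at $x'$, then the center of $x'$ is $P_0$. By \eqref{eq:compress}, every $x'$ with label $y$ therefore satisfies one of the following:
\begin{enumerate}[(i)]
\item $S_{x'}(h_{P',P''})\ge0$ for some $P''\in\Net$ with $A(P',P'')>128\rho$;
\item $S_{x'}(f)\ge na-C\eta n\rho$ for some $f\in U(P_0,P')$.
\end{enumerate}
For a label of any other kind, (i) always holds, and we omit the second sum below. By the definition of $d_k$,
\[e^{-(1-\eta)d_k(y,x)}\le\sum_{P''}e^{(1-\eta)S_x(h_{P',P''})}+\sum_fe^{(1-\eta)(S_x(f)-na+C\eta n\rho)},\]
where the sums range as in (i) and (ii). Take expectations under $P^n$, and use Lemma \ref{lem:basic}, part 5), to pass from $P'$ to $P$. Since $a\le3\rho$ and $\log|U(P_0,P')|\le C\eta n\rho$,
\[\EE_Pe^{-(1-\eta)d_k(y,X)}\le e^{C\eta n\rho}\Big(\sum_{P''}e^{-nA(P',P'')/32}+e^{-na}\Big).\]
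Group the $P''$ according to $2^j<A(P',P'')/(128\rho)\le2^{j+1}$. By \eqref{eq:pack} and $n\rho\ge2^{10}D$, the remaining sum is at most
\[\sum_{j\ge0}(2^{12+j}/\eta^2)^{2D}\exp(-4\cdot2^jn\rho)\le e^{C\eta n\rho-3n\rho}\le e^{C\eta n\rho-na}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}.]
Part 1) is immediate.

2) Let $\omega(x,y)=|x-y|\min\{|x-y|/(x+y),\ep\}$. For $0\le x\le y\le z$ we have $\omega(x,z)\ge\omega(x,y)+\omega(y,z)$. Cut $[0,\infty)$ into consecutive intervals whose endpoints have $\omega=\rho/k$. A product of $k$ such intervals has $A$-diameter at most $\rho$. If it meets $B(P,2\rho)$, then its offset $i\in\mathbb Z^k$ from the box containing $P$ satisfies $\sum_j(|i_j|-1)_+\le2k$. Hence $\sum_j|i_j|\le3k$, and there are at most $2^k\binom{4k}k\le e^{4k}$ such boxes.

3) Let $F(t)=\min(t^2,\ep t)$ and $t=\|\ta-\ta'\|$. Lemma \ref{lem:basic}, part 2), gives $A\ge F(t)/(4\Lambda^2)$. The inequalities $(p-q)^2/(p+q)\le2(\sqrt p-\sqrt q)^2$ and $\int|p-q|\le2\|\sqrt p-\sqrt q\|_2$ give $A\le2\Lambda^2F(t)$. Choose $t_0$ with $F(t_0)=\rho$. Then $B(P_\ta,2\rho)$ lies within Euclidean distance $8\Lambda^2t_0$ of $\ta$, while Euclidean distance at most $t_0/(2\Lambda^2)$ implies $A\le\rho$. By comparing volumes, a maximal separated subset gives a cover of size at most $(1+32\Lambda^4)^d$.
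\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:super}.]
Write $P_j=P_{\ta_j}$, $\bar P_j=(P_{j-1}+P_j)/2$ and $A=A(P_0,P_m)$. By MLR, $d(P_j-P_{j-1})=2\ell_j(T)\,d\bar P_j$, where $\ell_j:\RR\to[-1,1]$ is nondecreasing and $\bar P_j\ell_j(T)=0$. In particular, the law of $T$ is stochastically increasing in $j$. Let $t$ be a median of $T$ under $P_0$. Both $\{T\le t\}$ and $\{T\ge t\}$ have probability at least $1/4$ under every $P_j$. Put
\[g_j=\ell_j(T)-\ell_j(t),\qquad\omega(z)=\min(z^2,\ep|z|),\qquad B_j^\pm=\bar P_j\,\omega(g_j^\pm).\]

Let $f_j=\min(g_j^+,\ep)$ and $f=\max_jf_j$. These functions are nondecreasing in $T$ and vanish on $\{T\le t\}$. For independent $Z,Z'\sim\bar P_j$,
\[P_jf-P_{j-1}f=\EE\big[(g_j(Z)-g_j(Z'))(f(Z)-f(Z'))\big]\ge2\bar P_j(T\le t)\,\bar P_j(g_j^+f)\ge B_j^+/2.\]
For the first inequality, note that the integrand is nonnegative, and keep only the event that exactly one of $Z,Z'$ has $T\le t$. Stochastic ordering gives $P_0f^2\le\sum_jP_0f_j^2\le\sum_j\bar P_jf_j^2\le\sum_jB_j^+$. By Lemma \ref{lem:basic}, part 1),
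\[\tfrac12\sum_jB_j^+\le P_mf-P_0f\le\tfrac14\sum_jB_j^++4A.\]
So $\sum_jB_j^+\le16A$. Reversing the orders of both $T$ and $\ta$ gives $\sum_jB_j^-\le16A$.

Let $H(z)=z^2$ for $|z|\le\ep$, and $H(z)=2\ep|z|-\ep^2$ otherwise. This function is even and convex, with $\omega\le H\le2\omega$ and $H(2z)\le4H(z)$. Since $\ell_j(T)=g_j-\bar P_jg_j$, Jensen's inequality gives
\[A(P_{j-1},P_j)=2\bar P_j\,\omega(\ell_j(T))\le8\bar P_jH(g_j)\le16(B_j^++B_j^-).\]
Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delta}.]
\emph{Localization.} In an MLR family, total variation distance equals the supremum distance between the cdfs of $T$. Let $\mathscr C$ be a maximal subfamily with pairwise distances above $1/100$. It is countable because the family is dominated. At most a universal number $m_0$ of its members lie within $3/100$ of any $P_\ta$. This follows from Lemma \ref{lem:super} and Lemma \ref{lem:basic}, part 2), both used with $\ep=1$.

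Take $B=\lceil C\log(1/\de)/\ep\rceil$ disjoint blocks of records, each of the same universal size. Call a block \emph{accurate} if its empirical cdf of $T$ is uniformly within $1/100$ of the true cdf. By the Dvoretzky--Kiefer--Wolfowitz inequality, we can choose the block size so that this has probability at least $1-1/(8m_0)$. Each block votes for the first member of $\mathscr C$ within $2/100$ of its empirical cdf, and abstains if there is none. An accurate block always votes for a member within $3/100$ of the truth.

We count votes with the stability-based histogram \citep{BNS}. Add independent Laplace noise of scale $2/\ep$ to each nonzero count, and discard results below $1+2\log(2/\de)/\ep$. This is $(\ep,\de)$-DP: one record changes at most two counts by one, and a count of one survives with probability $\de/4$. Let $\hat P$ have the largest surviving count.

By Hoeffding's inequality, at most $B/(4m_0)$ blocks are inaccurate, except with probability $e^{-cB}$. In that case some member within $3/100$ of the truth has at least $3B/(4m_0)$ votes, and each more distant member has at most $B/(4m_0)$. All noise terms have magnitude at most $B/(5m_0)$, except with probability $Be^{-c\ep B}$. Since $\de\le\ep/16$, a large constant in the definition of $B$ makes these two probabilities sum to at most $\de$, and puts the threshold below $B/(2m_0)$. So with probability at least $1-\de$, the true parameter lies in
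\[\hat\Theta=\{\ta:\TV(P_\ta,\hat P)\le1/8\}.\]
We set $\hat\Theta=\emptyset$ if no count survives.

\emph{The release.} If the blocks would leave no records, release nothing and set $\pv\equiv1$. The sample size condition in the theorem excludes this case. Otherwise, apply Theorem \ref{thm:main} to the remaining records and the subfamily $\hat\Theta$, which has dimension at most $10$ by Theorem \ref{thm:mlr}. Call the resulting $p$-values $\pv'$, and set $\pv'=0$ outside $\hat\Theta$. Define $\pv=\min(1,\pv'+\de)$.

The two stages use disjoint records, so together they are $(\ep,\de)$-DP. For $\de\le z<1$ we have $\Pr_\ta(\pv(P_\ta)\le z)\le\de+(z-\de)=z$, and for $z<\de$ the probability is zero. Hence the $p$-values are valid.

\emph{Power.} Let $\de'=\de/(e^\ep-1)\le\de/\ep$. If $\phi$ is $(\ep,\de)$-DP, then $(\phi+\de')/(1+2\de')$ is $\ep$-DP. This is the affine relation between the truncated and untruncated Tulap cdfs in \citet{AS}. It increases each error probability by at most $\de'$. Together with the kernel argument in Theorem \ref{thm:mlr}, this gives
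\[n^*(P_\ta,P_{\ta_1};2\al,2\beta)\le n^*_\de(P_{\ta_0},P_{\ta_1};\al,\beta)\qquad\text{for all }\ta\le\ta_0.\]
Since $\log(1/(4\al\beta))\ge L/2$, the number of remaining records satisfies \eqref{eq:n} for these pairs, with errors $(2\al,2\beta)$ and $D=10$. So for every $\ta\le\ta_0$, either $\pv'(P_\ta)\le\al/2$ or $\pv'(P_{\ta_1})\le\beta/2$. This also holds when one of the two parameters is outside $\hat\Theta$. Because $\de\le\min(\al,\beta)/2$, either $\pv(P_\ta)\le\al$ or $\pv(P_{\ta_1})\le\beta$. Thus $J_\al$ can meet $(-\infty,\ta_0]$ only when $\pv(P_{\ta_1})\le\beta$, which has probability at most $\beta$ under $\ta_1$. The case $\ta_0>\ta_1$ is symmetric.
\end{proof}

\end{document}
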